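\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\Lt}{\mathcal L_2}
\newcommand{\Li}{\mathcal L_\infty}
\newcommand{\Ht}{\mathcal H_2}
\newcommand{\Hi}{\mathcal H_\infty}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\DD}{\mathbb D}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{An Exact Condition for Robust Lateral String Stability and
Sharp Error Growth Rates for Homogeneous One-Predecessor LTI Platoons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platoon is robustly $\Lt$ lateral string stable if bounds on each
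vehicle's initial error and perturbation give an error bound independent of
the number $N$ of vehicles. For identical, stable, finite-dimensional linear
time-invariant error dynamics with one-predecessor coupling, Li, Darbha, and
Zhou showed that a propagation gain below one is sufficient. This paper gives
a necessary and sufficient condition for such platoons, in any signal
dimension. When the outgoing link of one vehicle is fed back to that vehicle
through a complex gain, its solution operator must be uniformly continuous in
that gain on the unit disc. If the condition fails, the worst-case error grows
like $\sqrt{\ln N}$, like a rational power of $N$, or exponentially. If it
holds and perturbations have no feedthrough to the output, peak errors are
uniformly bounded too. For scalar links, the critical case reduces to
comparing orders of zeros. We determine all learn-from-predecessor gains that
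are robustly string stable for the lateral error, and these include gains
without second-derivative learning. We also show that proportional--derivative
time-headway control of double integrators never has the corresponding
longitudinal property.
\end{abstract}

\section{Introduction}
\IEEEPARstart{V}{ehicles} in a platoon must stay near the planned path to keep
their clearance from obstacles and road edges. Each of them starts with some
error and meets its own perturbations. Once followers steer with information
from their predecessors, the last vehicle is exposed to all of these errors
together. A scalable design has to keep their combined effect bounded as the
platoon grows.

Li, Darbha, and Zhou \cite{source} formalized this requirement as robust $\Lt$
lateral string stability. They used feedback linearization to reduce a
heterogeneous platoon to identical linear time-invariant (LTI) error systems
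driven by local perturbations. Their main theorem guarantees the property when
each system is stable and the predecessor-to-follower transfer matrix $H$
satisfies $\|H\|_{\Hi}<1$. The present paper replaces this sufficient
condition by an exact one and finds the growth rate of the error whenever the
exact condition fails.

\subsection{Related Work and Motivation}
String stability originated in longitudinal control
\cite{swaroop,seiler,ploeg}, and its variants are surveyed in \cite{stuedli}.
When every vehicle is disturbed, the standard guarantee is a strict small-gain
condition \cite{besselink}. Unit gain is admitted in \cite{karafyllis}, but
external inputs then enter only at an end of the string, and the initial-state
term is a sum over the vehicles. Farnam and Sarlette \cite{farnam} studied
time-headway control, which has unit gain at zero frequency. They considered
both the maximum and the sum of squares of the vehicles' $\Lt$ norms, and noted
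that no relation between the two resulting notions is evident. In lateral
control, the arc-length formulation and the learn-from-predecessor (LFP)
strategy are due to \cite{li2026}, where contraction is analyzed for zero
initial states. It is shown in \cite{kumar} that errors can accumulate at unit
gain.

A platoon is also a two-dimensional system of Roesser type \cite{roesser}, and
a transform in the vehicle index is a standard tool. Spectral-radius tests
describe stability along the pass of repetitive processes \cite{rogers}, an
exponential notion that excludes the critical case. For two-dimensional
filters, singularities on the stability boundary were studied by Goodman
\cite{goodman}, Dautov \cite{dautov}, and Tsikh \cite{tsikh}. The idea of
deciding stability from the boundary regularity of a transfer function comes
from this literature. It uses the supremum norm in both variables, for which
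continuity is not sufficient \cite{tsikh}.

These results leave open which platoons have the property defined in
\cite{source}. The question matters in practice because unit gain is often
structural. It is unavoidable at zero frequency under time headway, and at
infinite frequency under the LFP law of \cite{source} if the second derivative
of the lateral error is not used.

\subsection{Proposed Framework and Contributions}
We consider identical, stable, finite-dimensional LTI error systems, each
receiving an $m$-dimensional link signal from its predecessor. As in
\cite{source}, perturbations are treated as exogenous $\Lt$ signals. The
contributions are the following.
\begin{enumerate}
\item Robust $\Lt$ string stability is shown to be equivalent to a continuity
property of a single self-coupled vehicle. The worst-case gain is bounded, of
order $\sqrt{\ln N}$, of order $N^a$ with $a>0$ rational, or exponential
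(Theorem~\ref{thm:main}). Explicit tests follow for the interconnection of
\cite{source} and for scalar links.

\item Without feedthrough from perturbations to outputs, robust $\Lt$ string
stability alone implies a uniform peak bound (Theorem~\ref{thm:peak}). The
peak bound of \cite{source} required $\|H\|_{\Hi}<1$.

\item The worst-case gain for $N$ vehicles is at most $1+\sqrt{m(1+\ln N)}$
times the sum-of-squares gain for $2N$ vehicles. For every $m$, this factor is
asymptotically optimal, including its constant (Theorem~\ref{thm:sharp}).

\item All LFP gains are classified for the lateral-error output
(Proposition~\ref{prop:lfp}). Proportional--derivative (PD) time-headway
control of double integrators is shown to have unbounded worst-case gain
(Proposition~\ref{prop:headway}), which corrects a claim in \cite{farnam}.
\end{enumerate}

\subsection{Organization of the Paper}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:general} contains
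the general results, and Section~\ref{sec:app} applies them to the two control
strategies. Section~\ref{sec:end} concludes. Two technical lemmas are proved
in the Appendix.

\section{Platoon Formulation}
\label{sec:model}
Signals depend on the arc length $l_d\ge0$, and a prime denotes $d/dl_d$. The
open unit disc is $\DD$, and $\|\cdot\|_F$ is the Frobenius norm. We write
$f\lesssim g$ if $f\le cg$ with $c$ depending only on the system, and
$f\asymp g$ if $f\lesssim g\lesssim f$. In growth statements, these relations
are meant for large $N$ or for $r$ near $1$.

\subsection{One-predecessor LTI interconnection}
For $i=1,\ldots,N$, let
\begin{equation}
\label{eq:model}
\begin{aligned}
x_i'&=Ax_i+B_pq_{i-1}+B_ww_i,\\
q_i&=C_qx_i+D_pq_{i-1}+D_{qw}w_i,\qquad q_0\equiv0,\\
y_i&=C_yx_i+D_{yq}q_{i-1}+D_{yw}w_i.
\end{aligned}
\end{equation}
Here $x_i\in\mathbb R^n$ is the error state, $q_i\in\mathbb R^m$ the link
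signal, $w_i$ the perturbation, and $y_i$ the performance output. The matrices
are real and do not depend on $i$ or $N$. \emph{Throughout the paper, $A$ is
Hurwitz.} The interconnection in the main theorem of \cite{source} is the case
\begin{equation}
\label{eq:special}
C_q=C_y,\quad D_{yq}=D_p,\quad D_{qw}=D_{yw}=0,
\end{equation}
in which $q_i=y_i$.

With $\Phi(s)=(sI-A)^{-1}$, define
\begin{align*}
H&=D_p+C_q\Phi B_p,\qquad T_{yq}=D_{yq}+C_y\Phi B_p,\\
T_{qu}&=[\,C_q\Phi\quad D_{qw}+C_q\Phi B_w\,],\\
S_0&=[\,C_y\Phi\quad D_{yw}+C_y\Phi B_w\,],
\end{align*}
and
\begin{equation}
\label{eq:Sk}
S_k=T_{yq}H^{k-1}T_{qu},\qquad k\ge1 .
\end{equation}
Partition $S_k=[\,F_k\ \ G_k\,]$ in the same way as $S_0$.

The data of a vehicle form a pair $u=(\xi,w)$ of an initial state and a
perturbation, with $\|u\|^2=\|\xi\|^2+\|w\|_{\Lt}^2$. Complex data are allowed
unless real data are specified. A \emph{symbol} $[\,F\ \ G\,]\in\Ht\times\Hi$
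defines the operator $\cP$ that maps $u$ to the $\Lt$ signal with Laplace
transform $F\xi+GW$. Its norm satisfies
\begin{equation}
\label{eq:equiv}
\|\cP\|\le\|F\|_{\Ht}+\|G\|_{\Hi}\le(\sqrt n+1)\|\cP\|.
\end{equation}
If $\cS_k$ has symbol $S_k$ and $u_i=(x_i(0),w_i)$, then \eqref{eq:model} gives
\begin{equation}
\label{eq:conv}
y_i=\sum_{k=0}^{i-1}\cS_ku_{i-k}.
\end{equation}

\subsection{Self-coupled vehicle}
Take a single vehicle and impose $q_{i-1}=zq_i$ with $z\in\mathbb C$. This loop
is well posed outside the finite set $Z=\{z:\det(I-zD_p)=0\}$. It yields
$x'=A_zx+B_zw$ and $y=C_zx+D_zw$, where
\begin{multline*}
\begin{bmatrix}A_z&B_z\\C_z&D_z\end{bmatrix}
=\begin{bmatrix}A&B_w\\C_y&D_{yw}\end{bmatrix}\\
+\begin{bmatrix}B_p\\D_{yq}\end{bmatrix}z(I-zD_p)^{-1}
\begin{bmatrix}C_q&D_{qw}\end{bmatrix}.
\end{multline*}
Let $\cS(z)$ be the map $(x(0),w)\mapsto y$, and set $\|\cS(z)\|=\infty$ if it
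is not a bounded map into $\Lt$. Its symbol $S=[\,F\ \ G\,]$ has
$F(z,s)=C_z(sI-A_z)^{-1}$ and $G=FB_z+D_z$. Eliminating the link signal in the
Laplace domain instead gives
\begin{equation}
\label{eq:S}
S(z,s)=S_0(s)+zT_{yq}(s)\bigl(I-zH(s)\bigr)^{-1}T_{qu}(s).
\end{equation}
Finally, let $R$ be the supremum of all $r$ for which $\|\cS(z)\|$ is bounded
on $\{|z|<r\}\setminus Z$.

\section{Robust Lateral String Stability}
\label{sec:general}
\subsection{Definition}
\begin{definition}[\cite{source}]
\label{def:robust}
The platoon is robustly $\Lt$ (lateral) string stable if some
$\rho_2,\sigma_2\in\mathcal K_\infty$ satisfy
\[
\max_{i\le N}\|y_i\|_{\Lt}\le\rho_2\Bigl(\max_{i\le N}\|x_i(0)\|\Bigr)
+\sigma_2\Bigl(\max_{i\le N}\|w_i\|_{\Lt}\Bigr)
\]
for all $N$, all real initial states, and all real $w_i\in\Lt$.
\end{definition}
Define the \emph{worst-case gain}
\[
\Gamma_N=\sup\Bigl\{\Bigl\|\sum_{k=0}^{N-1}\cS_ku_k\Bigr\|_{\Lt}:
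u_k\text{ real},\ \|u_k\|\le1\Bigr\}.
\]
By \eqref{eq:conv} and linearity, Definition~\ref{def:robust} holds exactly
when $\sup_N\Gamma_N<\infty$.

\begin{rem}
\label{rem:zero}
One may also restrict all initial states to zero and delete $F$ from every
symbol. All results of this section except Corollary~\ref{cor:special} then
hold with the same proofs.
\end{rem}

\subsection{Exact condition for LTI interconnections}
The argument of \cite{source} adds the norms of the terms in \eqref{eq:conv},
which loses too much at unit gain. We use instead that, by \eqref{eq:Sk}, the
block Hankel matrix $[S_{\alpha+\beta-1}(j\omega)]_{\alpha,\beta\ge1}$ has rank
at most $m$ at each frequency. Finite Hankel rank was used by Boyd and Doyle
\cite{boyd} to compare the peak and energy gains of one system, and related
trace arguments occur in estimation under shift invariance \cite{ostrovskii}.
The following inequality is quadratic, so it can be integrated over frequency.

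\begin{lem}[Trace inequality]
\label{lem:trace}
Let the operators $\cP_k$, $k\ge0$, have rational symbols $P_k$, and suppose
that $[P_{\alpha+\beta-1}(j\omega)]_{\alpha,\beta\ge1}$ has rank at most $d$
for every $\omega$. Let $\lambda_L$ be the norm of
$[\cP_{\alpha+\beta-1}]_{\alpha,\beta=1}^L$ between the Hilbert direct sums.
Then
\begin{equation}
\label{eq:trace}
\Bigl\|\sum_{k=1}^L\cP_ku_k\Bigr\|_{\Lt}^2
\le d\,\lambda_L^2\sum_{k=1}^L\frac{\|u_k\|^2}{k}.
\end{equation}
If $\sum_{k\ge0}z^k\cP_k$ converges on $\DD$, then $\lambda_L$ is at most the
supremum of its norm on $\DD$.
\end{lem}
\begin{proof}
Put $\tilde u_k=u_k/k$ for $k\le L$ and $\tilde u_k=0$ for $k>L$. Define
\[
Y_{\alpha\tau}=\sum_{\beta=1}^L\cP_{\alpha+\beta-1}\tilde u_{\beta+\tau-1},
\qquad1\le\alpha,\tau\le L.
\]
Each $k\le L$ equals $\alpha+\beta-1$ for exactly $k$ pairs. Hence
$\sum_\alpha Y_{\alpha\alpha}=\sum_{k=1}^L\cP_ku_k$.

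Fix a frequency and an output coordinate. The corresponding Fourier transforms
of the $Y_{\alpha\tau}$ form an $L\times L$ scalar matrix $Q$. It has a
submatrix of the Hankel matrix as a left factor, so its rank is at most $d$.
Since $|\tr Q|$ is at most the sum of the singular values,
$|\tr Q|^2\le d\|Q\|_F^2$. Summing over coordinates and integrating over
frequency gives
\begin{align*}
\Bigl\|\sum_\alpha Y_{\alpha\alpha}\Bigr\|_{\Lt}^2
&\le d\sum_\tau\sum_\alpha\|Y_{\alpha\tau}\|_{\Lt}^2\\
&\le d\lambda_L^2\sum_\tau\sum_\beta\|\tilde u_{\beta+\tau-1}\|^2 .
\end{align*}
The last double sum is $\sum_kk\|\tilde u_k\|^2$, which proves
\eqref{eq:trace}. With its columns reversed, the operator Hankel matrix is a
submatrix of the lower triangular Toeplitz matrix $[\cP_{i-k}]$. Parseval's
identity in the vehicle index bounds the norm of the latter by the stated
supremum.
\end{proof}

The next lemma connects the platoon with the self-coupled vehicle. It is proved
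in Appendix~\ref{app:series}.

\begin{lem}
\label{lem:series}
\emph{(a)} The number $R$ is positive and is the radius of convergence of
$\sum_kz^k\cS_k$ in operator norm. It is also the infimum over $\re s>0$ of the
radii of convergence of $\sum_kz^kS_k(s)$. For $|z|<R$ and $z\notin Z$, the
operator series has sum $\cS(z)$. We use it to extend $\cS$ to all $|z|<R$.

\emph{(b)} If $R<1$, then $\Gamma_N^{1/N}\to1/R$.

\emph{(c)} If $R\ge1$, then each of
\[
M_0(r)=\max_{|z|=r}\|\cS(z)\|,\qquad
M_1(r)=\max_{|z|=r}\|\partial_z\cS(z)\|
\]
either vanishes identically or is $\asymp(1-r)^\kappa$ as $r\uparrow1$, with its
own rational exponent $\kappa$.
\end{lem}

\begin{thm}[Exact condition and growth rates]
\label{thm:main}
The platoon \eqref{eq:model}, with $A$ Hurwitz, is robustly $\Lt$ string stable
if and only if $\cS(z)$ has finite norm and is uniformly continuous in operator
norm on $\DD\setminus Z$. More precisely, exactly one of the following holds.
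\begin{enumerate}
\item[(i)] $\cS$ is bounded and uniformly continuous on $\DD\setminus Z$, and
$\Gamma_N$ is bounded.
\item[(ii)] $\cS$ is bounded but not uniformly continuous on $\DD\setminus Z$,
and $\Gamma_N\asymp\sqrt{\ln N}$.
\item[(iii)] $R=1$ and $M_0(r)\asymp(1-r)^{-a}$ for a rational $a>0$, and
$\Gamma_N\asymp N^a$.
\item[(iv)] $R<1$, and $\Gamma_N^{1/N}\to1/R$.
\end{enumerate}
\end{thm}
\begin{proof}
A uniformly continuous function on $\DD\setminus Z$ is bounded, so the first
assertion follows from the classification. The four descriptions of $\cS$
exclude one another, and Lemma~\ref{lem:series}(b) gives (iv). Let $R\ge1$. If
$M_1\equiv0$, then $\cS_k=0$ for $k\ge1$ and (i) holds. In that case we set
$a=-1$ for later use. Otherwise, Lemma~\ref{lem:series}(c) provides a rational
$a$ with
\begin{equation}
\label{eq:a}
M_1(r)\asymp(1-r)^{-1-a}.
\end{equation}

\emph{Step 1: the sign of $a$ determines the case.}
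Apply Cauchy's estimate on discs of radius $(1-r)/2$, and integrate along
radii. This gives
\begin{equation}
\label{eq:cauchy}
\begin{aligned}
(1-r)M_1(r)&\le2M_0\bigl(\tfrac{1+r}2\bigr),\\
M_0(r)&\le\|\cS_0\|+\int_0^rM_1(t)\,dt .
\end{aligned}
\end{equation}
Cauchy's estimate also bounds $(1-r)M_1(r)$ by twice the modulus of continuity
of $\cS$ at $(1-r)/2$. Thus $\cS$ is not uniformly continuous if $a\ge0$.

If $a<0$, then $M_1$ is integrable. The functions $z\mapsto\cS(rz)$ therefore
converge uniformly on $\overline\DD$ as $r\uparrow1$, and $\cS$ extends
continuously to $\overline\DD$. If $a=0$, then \eqref{eq:cauchy} shows that
$M_0$ grows at most logarithmically, so it is bounded by
Lemma~\ref{lem:series}(c). If $a>0$, then \eqref{eq:cauchy} gives
$M_0(r)\asymp(1-r)^{-a}$, and hence $R=1$. It remains to estimate $\Gamma_N$.

\emph{Step 2: upper bounds.}
Let $K$ range over $1,2,4,\ldots$, and put $I_K=\{K,\ldots,2K-1\}$. Let
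$\gamma_K$ be the supremum of $\|\sum_{k\in I_K}\cS_ku_k\|_{\Lt}$ over real
data with $\|u_k\|\le1$.

Take $r=1-1/(2K)$ and $\cP_k=kr^{k-1}\cS_k$. The generating function
$z(\partial_z\cS)(rz)$ has norm at most $M_1(r)$ on $\DD$. Since
$\alpha+\beta-1=\alpha+(\beta-1)$, the Hankel matrix of $P_k(j\omega)$ is the
sum of a row scaling and a column scaling of that of $r^{k-1}S_k(j\omega)$. Its
rank is therefore at most $2m$. Apply Lemma~\ref{lem:trace} to the data
$u_k/(kr^{k-1})$, $k\in I_K$. As $r^{k-1}\ge1/3$ on $I_K$,
\begin{align}
\Bigl\|\sum_{k\in I_K}\cS_ku_k\Bigr\|_{\Lt}^2
&\le18mM_1(r)^2K^{-3}\sum_{k\in I_K}\|u_k\|^2\notag\\
&\lesssim K^{2a-1}\sum_{k\in I_K}\|u_k\|^2 .
\label{eq:block}
\end{align}
In particular, $\gamma_K\lesssim K^a$. Since
$\Gamma_N\le\|\cS_0\|+\sum_{K<N}\gamma_K$, the gain is bounded if $a<0$ and is
$\lesssim N^a$ if $a>0$. If $a=0$, then $\cS$ is bounded on $\DD$, and
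Lemma~\ref{lem:trace} with $\cP_k=\cS_k$ gives $\Gamma_N\lesssim\sqrt{\ln N}$.

\emph{Step 3: lower bounds for $a\ge0$.}
Let $J$ be a large power of two and $|z|=1-1/J$. We have
\[
\partial_z\cS(z)u=\sum_K\sum_{k\in I_K}\cS_k(kz^{k-1}u),
\]
and $|kz^{k-1}|\le6K\exp(-K/J)$ on $I_K$. Splitting the data into real and
imaginary parts yields
$M_1(1-1/J)\le12\sum_KK\exp(-K/J)\gamma_K$. By \eqref{eq:a},
\[
1\lesssim\sum_K(K/J)^{1+a}\exp(-K/J)\,\frac{\gamma_K}{K^a}.
\]
The ratios $\gamma_K/K^a$ are bounded by Step 2, and
$\sum_{t\in\mathbb Z}2^{t(1+a)}\exp(-2^t)$ is finite. The terms with $K/J$ very
small or very large thus contribute arbitrarily little, uniformly in $J$.
Consequently, there are $c>0$ and $\Theta>1$ such that, for every large $J$,
\begin{equation}
\label{eq:window}
\gamma_K\ge cK^a\quad\text{for some }K\in[J/\Theta,J\Theta].
\end{equation}

Choose nearly extremal data on each block $I_K$ with $2K\le N$. Add the block
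outputs one at a time. Whenever an output has negative inner product with the
preceding sum, reverse the sign of its data. This shows that
\[
\Gamma_N^2\ge\sum_{2K\le N}\gamma_K^2 .
\]
If $a>0$, use \eqref{eq:window} with the largest $J\le N/(2\Theta)$ to obtain
$\Gamma_N\gtrsim N^a$. If $a=0$, the interval $[1,N/2]$ contains
$\gtrsim\ln N$ disjoint windows of the form in \eqref{eq:window}, so
$\Gamma_N^2\gtrsim\ln N$.
\end{proof}

\begin{rem}
Rates such as $\ln\ln N$, $\ln N$, and $N\ln N$ cannot occur. Moreover,
Appendix~\ref{app:series} expresses the relevant norms by quantified polynomial
inequalities. The same expressions apply to $\cS(z_1)-\cS(z_2)$ through a
parallel realization. For matrices with rational entries, the condition of
Theorem~\ref{thm:main} can therefore be decided by quantifier elimination.
\end{rem}

We next make the condition explicit in two settings. The first is that of
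\cite{source}. Its sufficiency part is the familiar spectral-radius argument
for repetitive processes \cite{rogers}.

\begin{cor}[Link equal to the output]
\label{cor:special}
Assume \eqref{eq:special}, and let $\mathcal R$ be the sum of the ranges of
$D_p^kC_y$, $k\ge0$. The platoon is robustly $\Lt$ string stable if and only if
all eigenvalues of $H(j\omega)|_{\mathcal R}$ lie in $\DD$ for every
$\omega\in\mathbb R\cup\{\infty\}$.
\end{cor}
\begin{proof}
The subspace $\mathcal R$ is invariant under $D_p$ and $H(s)$ and contains all
outputs. We may therefore assume that it is the whole space. Here $S_k=H^kS_0$.
Under the eigenvalue condition, Cauchy's formula for the resolvent on the
compact set $\{H(j\omega)\}$ shows that $\|H^k\|_{\Hi}$ decays geometrically.
Hence $\sum_k\|\cS_k\|<\infty$.

Conversely, in case (i) the identity $(I-zH)F(z,\cdot)=C_y\Phi$ extends to
$|z|\le1$ with $F(z,\cdot)\in\Ht$. Suppose that
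$v^*H(j\omega_0)=\lambda v^*$ with $v\ne0$ and $|\lambda|\ge1$. Then
$v^*C_y\ne0$, since otherwise $v^*D_p=\lambda v^*$ and $v\perp\mathcal R$. Take
$z=1/\lambda$ and multiply the identity by $v^*$. If $\omega_0$ is finite, then
$v^*(I-zH)=O(|\omega-\omega_0|)$ while $v^*C_y\Phi(j\omega_0)\ne0$. Thus
$\|F\|\gtrsim1/|\omega-\omega_0|$ near $\omega_0$. If $\omega_0=\infty$, then
$v^*(I-zH)=O(1/|\omega|)$ while $\|v^*C_y\Phi\|\asymp1/|\omega|$. Thus
$\|F\|\gtrsim1$ for large $|\omega|$. Both conclusions contradict
$F(z,\cdot)\in\Ht$.
\end{proof}

Corollary~\ref{cor:special} concerns arbitrary bounded data in a realization of
the form \eqref{eq:special}. LFP is brought into that form in \cite{source} by
using differences of the physical data of adjacent vehicles. Such differences
are not arbitrary, so the corollary gives no necessary condition for LFP. The
model \eqref{eq:model} accommodates the physical data directly, and the
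following test applies.

Let $m=1$ and $\|H\|_{\Hi}=1$. Call $\omega_0\in\mathbb R\cup\{\infty\}$ a
\emph{contact frequency} if $|H(j\omega_0)|=1$. Unless $|H(j\omega)|\equiv1$,
there are finitely many. Near each, use the variable $t=\omega-\omega_0$, or
$t=1/\omega$ if $\omega_0=\infty$, and define integers $\mu,\nu_w,\nu_x$ by
\begin{gather*}
1-|H(j\omega)|^2\asymp|t|^\mu,\qquad\|G_1(j\omega)\|\asymp|t|^{\nu_w},\\
\|(1+j\omega)F_1(j\omega)\|\asymp|t|^{\nu_x}.
\end{gather*}
The order of an identically zero function is $\infty$. Put
\begin{equation}
\label{eq:astar}
a_*=\max_{\omega_0}\,\max\Bigl\{1-\frac{\nu_w}\mu,\
\frac12-\frac{\nu_x}\mu\Bigr\}.
\end{equation}

\begin{cor}[Scalar link]
\label{cor:scalar}
Let $m=1$ and $S_1\not\equiv0$. Then $R=1/\|H\|_{\Hi}$, so case (i) holds if
$\|H\|_{\Hi}<1$ and case (iv) holds if $\|H\|_{\Hi}>1$. If $\|H\|_{\Hi}=1$ and
$|H(j\omega)|\not\equiv1$, then
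\[
\Gamma_N\asymp
\begin{cases}1,&a_*<0,\\ \sqrt{\ln N},&a_*=0,\\ N^{a_*},&a_*>0.\end{cases}
\]
If $|H(j\omega)|\equiv1$ and $G_1\not\equiv0$, then $\Gamma_N\asymp N$.
\end{cor}
\begin{proof}
Since $S_k=H^{k-1}S_1$, Lemma~\ref{lem:series}(a) gives $R$. Let
$\|H\|_{\Hi}=1$ and $\delta=1-r$. We have $\partial_zS=S_1/(1-zH)^2$, and hence
\begin{equation}
\label{eq:dG}
\max_{|z|=r}\|\partial_zG\|_{\Hi}
=\sup_\omega\frac{\|G_1(j\omega)\|}{(1-r|H(j\omega)|)^2}.
\end{equation}
Also $M_1(r)\lesssim\delta^{-2}$. If $|H|\equiv1$ and $G_1\not\equiv0$, then
\eqref{eq:dG} gives $a=1$ in \eqref{eq:a}.

Now let $|H|\not\equiv1$. Near a contact frequency,
$1-r|H|\asymp\delta+|t|^\mu$, and elsewhere it is bounded below. For finite
$\nu\ge0$ and $p>0$,
\begin{equation}
\label{eq:elem}
\sup_{|t|\le1}\frac{|t|^\nu}{(\delta+|t|^\mu)^p}
\asymp\delta^{-\max\{p-\nu/\mu,\,0\}}.
\end{equation}
Taking $p=2$ evaluates \eqref{eq:dG}. For the initial states, write
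$\tilde F=(1+j\omega)F_1(j\omega)$, so that
\begin{equation}
\label{eq:dF}
\|\partial_zF\|_{\Ht}^2=\frac1{2\pi}\int_{\mathbb R}
\frac{\|\tilde F\|_F^2}{|1-zH|^4}\,\frac{d\omega}{1+\omega^2}.
\end{equation}
Since $H$ is nonconstant, $|H(1)|<1$. The Poisson formula at $s=1$, applied to
$\re[(1+zH)/(1-zH)]$, gives
\[
\frac1\pi\int_{\mathbb R}\frac{\delta}{|1-zH|^2}\,\frac{d\omega}{1+\omega^2}
\le\frac2{1-|H(1)|}.
\]
Thus $\|\partial_zF\|_{\Ht}\lesssim
\delta^{-1/2}\sup_\omega\|\tilde F\|/(1-r|H|)$, and \eqref{eq:elem} applies
with $p=1$.

For a lower bound, fix a contact frequency and choose $|z|=r$ so that $zH>0$ at
$t=\delta^{1/\mu}$. As $H$ is Lipschitz in $t$, we have $|1-zH|\lesssim\delta$
on $[\delta^{1/\mu},\delta^{1/\mu}+\delta]$. There $d\omega/(1+\omega^2)$ is
comparable to $dt$, so \eqref{eq:dF} is $\gtrsim\delta^{2\nu_x/\mu-3}$.
Together with \eqref{eq:equiv}, these estimates give
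\[
\delta^{-1-a_*}\lesssim M_1(r)\lesssim\delta^{-1-\max\{a_*,-1/2\}}.
\]
Hence $a<0$ if $a_*<0$, and $a=a_*$ otherwise.
\end{proof}

\subsection{Uniform bound on the peak error}
Clearance from obstacles depends on the largest deviation from the path. An
$\Lt$ perturbation that feeds directly through to the output can make this
deviation infinite. The next theorem shows that, for a robustly string stable
platoon, this is the only obstruction. Let $f_k$ be the inverse Laplace
transform of $F_k$. We need the following lemma, which is proved in
Appendix~\ref{app:deriv}.

\begin{lem}
\label{lem:deriv}
In case (i) of Theorem~\ref{thm:main}, the series $\sum_kz^kf_k'$ converges in
$\Lt$ for $z\in\DD$, and the $\Lt$ norm of its sum is bounded on $\DD$.
\end{lem}

\begin{thm}[Uniform $\Li$ bound]
\label{thm:peak}
Suppose that \eqref{eq:model} is robustly $\Lt$ string stable and that
$G_k(\infty)=0$ for all $k\ge0$. Then some $c$ independent of $N$ satisfies
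\[
\max_{i\le N}\|y_i\|_{\Li}\le
c\Bigl(\max_{i\le N}\|x_i(0)\|+\max_{i\le N}\|w_i\|_{\Lt}\Bigr).
\]
\end{thm}
\begin{proof}
Estimate \eqref{eq:block} holds with $a<0$. The term $k=0$ of \eqref{eq:conv}
has bounded peak because $A$ is Hurwitz and $D_{yw}=0$. We treat the two kinds
of data in the other terms separately.

\emph{Perturbations.} By the Cauchy--Schwarz inequality, it suffices to prove
$\sum_k\|G_k\|_{\Ht}<\infty$. Define
\[
V_K(\omega)=\sum_{k\in I_K}k\|G_k(j\omega)\|_F^2,\qquad V=\sum_KV_K .
\]
By \eqref{eq:block}, $\|[\,G_K\ \cdots\ G_{2K-1}\,]\|_{\Hi}^2\lesssim K^{2a-1}$.
This matrix has a fixed number of rows, so $V_K\lesssim K^{2a}$. The series for
$V$ thus converges uniformly, and $V(\omega)\to0$ as $|\omega|\to\infty$.

By \eqref{eq:Sk}, $\|G_k(j\omega)\|_F^2$ is a linear function of
$(H(j\omega)\otimes H(-j\omega))^{k-1}$ with coefficients rational in $\omega$.
Hence $\sum_k\tau^kk\|G_k(j\omega)\|_F^2$ is rational in $(\tau,\omega)$. It is
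bounded for $0\le\tau<1$, so its reduced denominator is not divisible by
$\tau-1$. Letting $\tau\uparrow1$ shows that $V$ is rational. Since $V$ is
bounded, even, and zero at infinity, $V(\omega)\lesssim\omega^{-2}$. Using
$\sum_{k\in I_K}1/k\le1$, we obtain
\begin{align*}
\Bigl(\sum_{k\in I_K}\|G_k\|_{\Ht}\Bigr)^2
&\le\frac1{2\pi}\int_{\mathbb R}V_K\,d\omega\\
&\lesssim\int_{\mathbb R}\min\{K^{2a},\omega^{-2}\}\,d\omega=4K^a .
\end{align*}
The square roots are summable over $K=1,2,4,\ldots$.

\emph{Initial states.} Let $\|\xi_k\|\le1$ and
$\eta_K=\sum_{k\in I_K}f_k\xi_k$. Then $\|\eta_K\|_{\Lt}\lesssim K^a$ by
\eqref{eq:block}. For $k\ge1$, the transform of $f_k'$ is
$sF_k(s)-D_{yq}D_p^{k-1}C_q$. This sequence has Hankel rank at most $2m$.
Lemmas~\ref{lem:trace} and~\ref{lem:deriv} therefore give
$\|\eta_K'\|_{\Lt}\lesssim1$. It follows that
\[
\|\eta_K\|_{\Li}^2\le2\|\eta_K\|_{\Lt}\|\eta_K'\|_{\Lt}\lesssim K^a,
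\]
and summing the square roots over $K$ completes the proof.
\end{proof}

\subsection{Comparison with the sum-of-squares gain}
Let $\Lambda_N$ be the norm of $(u_1,\ldots,u_N)\mapsto(y_1,\ldots,y_N)$ when
squared norms are summed over the vehicles. For zero initial states,
boundedness of $\Lambda_N$ and of $\Gamma_N$ are called $(\Lt,\ell_2)$ and
$(\Lt,\ell_\infty)$ string stability in \cite{farnam}. For the model
\eqref{eq:model}, they are related as follows.

\begin{thm}[Sharp comparison]
\label{thm:sharp}
We have $\sup_N\Lambda_N\le2\sup_N\Gamma_N$ and, for every $N$,
\begin{equation}
\label{eq:compare}
\Gamma_N\le\Bigl(1+\sqrt{m(1+\ln N)}\Bigr)\Lambda_{2N}.
\end{equation}
For each $m\ge1$, there is a platoon with $\Lambda_N\le1$ for all $N$ and
$\Gamma_N/\sqrt{m\ln N}\to1$.
\end{thm}
\begin{proof}
If $\Gamma_N$ is bounded, then $R\ge1$. Taking real and imaginary parts of the
data $z^ku$ gives $\|\cS(z)\|\le2\sup_N\Gamma_N$ on $\DD$, and Parseval's
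identity gives the first claim. Next, $\cS_0$ and the column-reversed matrix
$[\cS_{\alpha+\beta-1}]_{\alpha,\beta=1}^N$ are submatrices of the map that
defines $\Lambda_{2N}$. Thus \eqref{eq:compare} follows from
Lemma~\ref{lem:trace}.

For sharpness, let each vehicle consist of $m$ scalar stages, indexed by a
superscript $p=1,\ldots,m$:
\begin{gather*}
(x_i^p)'=-x_i^p+q_{i-1}^p+w_i^p,\\
q_i^p=x_i^p-w_i^p,\qquad w_i^{p+1}=x_i^p-q_{i-1}^p,
\end{gather*}
with $w_i^1=w_i$ and $y_i=w_i^{m+1}$. The state matrix is triangular with
diagonal $-1$. Direct differentiation gives
\[
(\|x_i\|^2)'+\|q_i\|^2+|y_i|^2=\|q_{i-1}\|^2+|w_i|^2 .
\]
Summing over $i$ and integrating shows that $\Lambda_N\le1$.

Self-coupling yields $G(z,s)=[(1-z+zs)/(1+s-z)]^m$. Put
$\varrho=(1+\omega^2)^{-1/2}$. Up to a rotation of $z$ and a unimodular factor,
$G(z,j\omega)$ equals $[(\varrho-z)/(1-\varrho z)]^m$. Hence
$|G_k(j\omega)|=|c_k(\varrho)|$ for $k\ge1$, where
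\[
c_k(\varrho)=\sum_{p=1}^m\binom mp\binom{k-1}{p-1}
(\varrho^2-1)^p\varrho^{m+k-2p}.
\]
As $k\to\infty$, uniformly for $t$ in compact sets,
\[
kc_k(e^{-t/k})\to\varphi(t):=-2te^{-t}L_{m-1}^{(1)}(2t).
\]
Here $L_{m-1}^{(1)}(x)=\sum_{p=1}^m\binom mp(-x)^{p-1}/(p-1)!$ is the Laguerre
polynomial. Its normalization
$\int_0^\infty xe^{-x}L_{m-1}^{(1)}(x)^2dx=m$ \cite[Sec.~5.1]{szego} gives
$\int_0^\infty\varphi(t)^2\,dt/t=m$.

Choose a real unit vector $\phi\in\Lt(\mathbb R)$ such that, under the even
probability density $|\hat\phi(\omega)|^2/(2\pi)$, the variable
$\varepsilon=-\ln\varrho$ has density $1/(\varepsilon\ln N)$ on $[1/N,1]$. Let
$G_k^*$ be the adjoint of $G_k$ on $\Lt(\mathbb R)$. The unit perturbations
$w_{N-k}=G_k^*\phi/\|G_k^*\phi\|$ give
$\langle y_N,\phi\rangle=\sum_{k<N}\|G_k^*\phi\|$. Translating all signals far
to the right and truncating the perturbations at zero changes this value
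arbitrarily little. Thus $\Gamma_N\ge\sum_{k<N}\|G_k^*\phi\|$.

Fix $0<m_0<m$, and choose $T>1$ with $\int_{1/T}^T\varphi^2\,dt/t>m_0$. There is
a $k_0\ge T$, independent of $N$, such that for $k_0\le k\le N/T$ the
substitution $t=k\varepsilon$ gives
\[
\|G_k^*\phi\|^2\ge\frac1{\ln N}\int_{1/T}^Tc_k(e^{-t/k})^2\,\frac{dt}t
\ge\frac{m_0}{k^2\ln N}.
\]
Summing the square roots yields
$\liminf_N\Gamma_N/\sqrt{\ln N}\ge\sqrt{m_0}$. Let $m_0\uparrow m$ and use
\eqref{eq:compare}.
\end{proof}

\section{String Stability Analysis under Two Control Strategies}
\label{sec:app}
\subsection{Lateral control: learn-from-predecessor}
Write $e_i$ for the lateral error relative to the desired path. The
feedback-linearized LFP dynamics of \cite{source} are
\begin{equation}
\label{eq:lfp}
\begin{aligned}
&e_i''+k_2e_i'+k_1e_i=v_i+w_i,\qquad v_1\equiv0,\\
&v_{i+1}=v_i+k_{LP}e_i+k_{LD}e_i'+k_{LDD}e_i'',
\end{aligned}
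\end{equation}
with $k_1,k_2>0$. Take $x_i=(e_i,e_i')$, $q_i=v_{i+1}$, and $y_i=e_i$.
Eliminating $e_i''$ from the update gives \eqref{eq:model} with $m=1$,
$D_{yq}=D_{yw}=0$, $D_p=1+k_{LDD}$, $D_{qw}=k_{LDD}$, and
\[
C_q=[\,k_{LP}-k_1k_{LDD}\quad k_{LD}-k_2k_{LDD}\,].
\]
With $D(s)=s^2+k_2s+k_1$ and $K_L(s)=k_{LP}+k_{LD}s+k_{LDD}s^2$,
\begin{equation}
\label{eq:lfpsym}
H=1+\frac{K_L}D,\qquad F_1=\frac{C_q\Phi}D,\qquad G_1=\frac{K_L}{D^2}.
\end{equation}
As computed in \cite{source}, $1-|H(j\omega)|^2=b(\omega)/|D(j\omega)|^2$, where
$b(\omega)=b_4\omega^4+b_2\omega^2+b_0$ and
\begin{align*}
b_4&=-k_{LDD}(k_{LDD}+2),\qquad b_0=-k_{LP}(k_{LP}+2k_1),\\
b_2&=2k_{LP}+2k_{LDD}(k_{LP}+k_1)-k_{LD}^2-2k_2k_{LD}.
\end{align*}

\begin{prop}[All robustly string stable learning gains]
\label{prop:lfp}
The platoon \eqref{eq:lfp} with output $e_i$ is robustly $\Lt$ lateral string
stable if and only if one of the following holds:
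\begin{enumerate}
\item[(a)] $b_0>0$, $b_4>0$, and $b_2>-2\sqrt{b_0b_4}$;
\item[(b)] $k_{LDD}=0$, $b_0>0$, and $b_2>0$;
\item[(c)] $k_{LP}=k_{LD}=k_{LDD}=0$.
\end{enumerate}
In each case, the peak bound of Theorem~\ref{thm:peak} holds. If $b$ takes a
negative value, then $\Gamma_N^{1/N}\to\|H\|_{\Hi}>1$. All remaining gains have
$\|H\|_{\Hi}=1$ and are classified in Table~\ref{tab:lfp}.
\end{prop}

\begin{table}[t]
\centering
\footnotesize
\caption{Order of $\Gamma_N$ under LFP when $\|H\|_{\Hi}=1$ and
$K_L\not\equiv0$. The examples list $(k_{LP},k_{LD},k_{LDD})$ for $k_1=k_2=1$.}
\label{tab:lfp}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcc}
\hline\hline
\textbf{Condition}&\textbf{Order}&\textbf{Example}\\
\hline
\multicolumn{3}{l}{\emph{$b$ has no real zero}}\\
$k_{LDD}=0,\ b_2>0$&$1$&$(-1/4,-1,0)$\\
$k_{LDD}=-2,\ b_2>0$&$\sqrt{\ln N}$&$(-7/4,-1,-2)$\\
$k_{LDD}=0,\ b_2=0$&$N^{1/4}$&$(-1/2,-1,0)$\\
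$k_{LDD}=-2,\ b_2=0$&$N^{1/2}$&$(-3/2,-1,-2)$\\
\hline
\multicolumn{3}{l}{\emph{$b$ has real zeros, and $K_L(j\omega)=0$ at each}}\\
$b_2\ne0$&$N^{1/2}$&$(0,-1,-1/4)$\\
$b_2=0$&$N^{3/4}$&$(0,-1,-1/2)$\\
\hline
\multicolumn{3}{l}{\emph{$K_L(j\omega)\ne0$ at some real zero of $b$}}\\
all such gains&$N$&$(-2,-2,-2)$\\
\hline\hline
\end{tabular}
\end{table}

\begin{proof}
Under (c), the vehicles are decoupled. Otherwise $G_1\not\equiv0$, and
Corollary~\ref{cor:scalar} applies. Condition (a) says that $b_4>0$ and $b>0$ on
$\mathbb R$, which is equivalent to $\|H\|_{\Hi}<1$. A negative value of $b$ is
equivalent to $\|H\|_{\Hi}>1$. It remains to verify the table, whose first row
is (b). Assume $\|H\|_{\Hi}=1$, so that $b\ge0$. If $b\equiv0$, then
$|H|\equiv1$ and $\Gamma_N\asymp N$, as in the last row. Let $b\not\equiv0$.

Suppose that $b$ has no real zero. Then infinity is the only contact frequency,
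so $b_4=0$, $b_2\ge0$, and $b_0>0$. We have $\mu=2$ if $b_2>0$ and $\mu=4$ if
$b_2=0$. Since $H$ is nonconstant, $C_q\ne0$, and \eqref{eq:lfpsym} gives
$\nu_x=2$. If $k_{LDD}=-2$, then $\nu_w=2$. If $k_{LDD}=0$, then $k_{LP}<0$ and
$b_2\ge0$ force $k_{LD}\ne0$, so $\nu_w=3$. Formula \eqref{eq:astar} gives
$a_*=-\frac12,0,\frac14,\frac12$ in the first four rows.

Suppose that $b$ has a real zero. If $K_L(j\omega)\ne0$ at one such zero, then
$\nu_w=0$ there and $a_*=1$. Otherwise, each finite contact frequency is a zero
of $K_L(j\omega)$, and we claim that this zero is simple. For $\omega_0\ne0$,
this holds because $K_L$ is real and has degree at most two. A double zero at
the origin would give $b_2=2k_1k_{LDD}$ and $b_0=0$. Then $b\ge0$ would force
$k_{LDD}=0$, contrary to $K_L\not\equiv0$. Thus $\nu_w=1$. Since $b$ is even,
nonnegative, and of degree at most four, $\mu=2$ if $b_2\ne0$ and $\mu=4$ if
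$b_2=0$. The resulting terms of \eqref{eq:astar} are $\frac12$ and $\frac34$.
All other terms are at most $\frac12$, because $\nu_x\ge0$ and a contact at
infinity has $\nu_w\ge2$ and $\mu\le4$. This proves the table. Finally,
$D_{yq}=D_{yw}=0$ gives $G_k(\infty)=0$, so Theorem~\ref{thm:peak} applies.
\end{proof}

The sufficiency of (a) and (c) is due to \cite{source}. Family (b) lies outside
the main theorem there, since $H(\infty)=1$, and it requires no measurement of
$e_i''$. For example, \cite{source} uses $k_1=0.04$, $k_2=0.28$, and
$K_L=-0.47D$. Deleting the second-derivative term from this design leaves
$b_0\approx1.15\times10^{-3}$ and $b_2\approx1.88\times10^{-2}$. Lateral errors
therefore remain uniformly bounded in both $\Lt$ and $\Li$.

\begin{rem}
Family (b) still attenuates a common perturbation. For zero initial states and
$w_i\equiv w$, we have $E_i=H^{i-1}W/D$. Since $1/|D|\lesssim1-|H|$ on the
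imaginary axis, $\|e_i\|_{\Lt}\lesssim\|w\|_{\Lt}/i$. There is, however, a cost
in other signals. For the output $e_i'$, the orders at infinity are
$(\mu,\nu_w,\nu_x)=(2,2,1)$, and for the learned input $v_i$ they are
$(2,1,0)$. The worst-case gains to these signals grow like $\sqrt{\ln N}$ and
$\sqrt N$, respectively.
\end{rem}

\subsection{Longitudinal control: constant time headway}
The general results also hold with time as the independent variable. Consider
position deviations $p_i$ with $p_0\equiv0$, zero initial conditions, and
\begin{equation}
\label{eq:headway}
\ddot p_i=\kappa_Py_i+\kappa_D\dot y_i+w_i,\qquad
y_i=p_{i-1}-p_i-h\dot p_i,
\end{equation}
where $\kappa_P,\kappa_D>0$ and $h\ge0$.

\begin{prop}[Limitation of PD time-headway control]
\label{prop:headway}
For \eqref{eq:headway}, $\Gamma_N\asymp\sqrt{\ln N}$ if $h^2\kappa_P>2$, and
$\Gamma_N\asymp\sqrt N$ if $h^2\kappa_P=2$. If $h^2\kappa_P<2$, the growth is
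exponential.
\end{prop}
\begin{proof}
Let $K_c=\kappa_P+\kappa_Ds$ and $\Delta=s^2+(1+hs)K_c$, which is Hurwitz. With
$q_i=p_i$, the map $(q_{i-1},w_i)\mapsto(q_i,y_i)$ has the proper stable
transfer matrix
\[
\frac1\Delta\begin{bmatrix}K_c&1\\s^2&-(1+hs)\end{bmatrix}.
\]
Thus $H=K_c/\Delta$ and $G_1=s^2/\Delta^2$. On the imaginary axis,
\[
|\Delta|^2-|K_c|^2
=\kappa_P(h^2\kappa_P-2)\omega^2+(1+h\kappa_D)^2\omega^4 .
\]
If $h^2\kappa_P<2$, then $\|H\|_{\Hi}>1$. Otherwise, zero is the only contact
frequency and $\nu_w=2$. We have $\mu=2$ for strict inequality and $\mu=4$ for
equality. Apply Corollary~\ref{cor:scalar} and Remark~\ref{rem:zero}.
\end{proof}

Theorem~3 of the preprint \cite{farnam} asserts that this platoon is
$(\Lt,\ell_\infty)$ string stable for suitable gains and headway.
Proposition~\ref{prop:headway} shows that it is not. Inequality (7) there
bounds the response by the maximum over frequency of a sum of moduli. That
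bound can fail when different vehicles are disturbed in different frequency
bands, as in the proof of Theorem~\ref{thm:sharp}.

\section{Conclusion}
\label{sec:end}
For identical, stable LTI error systems with one-predecessor coupling, one
self-coupled vehicle determines whether the platoon is robustly $\Lt$ string
stable and how fast its worst-case error grows otherwise. The slowest possible
growth is $\sqrt{\ln N}$, and it occurs under both LFP and time-headway
control. In the absence of perturbation feedthrough, uniform peak bounds need
no further condition. For LFP, the second derivative can be dropped without
losing uniform bounds on the lateral error, although the gains to its slope and
to the learned input then grow with $N$. The analysis does not cover
bidirectional coupling, delays, or error dynamics that differ between vehicles.

\appendices
\section{Proof of Lemma~\ref{lem:series}}
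\label{app:series}
For fixed $s$ with $\re s>0$, evaluation at $s$ is bounded on $\Ht\times\Hi$.
By \eqref{eq:equiv}, an operator $\cP$ with symbol $P$ satisfies
\begin{equation}
\label{eq:eval}
\|P(s)\|\le c_s\|\cP\|.
\end{equation}

\emph{(a)} Let $R_0$ be the radius of the operator series and $R_1$ the infimum
of the pointwise radii. By \eqref{eq:Sk}, $R_0\ge1/\|H\|_{\Hi}>0$.

If $|z|<R_0$, then \eqref{eq:eval} shows that the sum has symbol
$\sum_kz^kS_k(s)$. This is the Taylor series of \eqref{eq:S}, so it equals
$S(z,s)$ whenever $\det(I-zH(s))\ne0$. For $z\notin Z$, this holds for all
large $s$. The sum is therefore $\cS(z)$, and $R_0\le R$.

If $r<R$, then \eqref{eq:eval} bounds the rational function $S(\cdot,s)$ on
$|z|<r$ outside a finite set. It has no pole there, so $R\le R_1$.

Let $0<r_0<r<R_1$, and let $(g_k)_{k\ge1}$ be an entry of $(S_k(s))_{k\ge1}$. By
the Cayley--Hamilton theorem, its minimal recurrence has order at most $m$. The
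nonzero characteristic roots are the reciprocals of the poles of its generating
function, so they have modulus at most $1/r$. Add zero roots to make the order
$m$. The companion matrices of all such recurrences form a compact set with
spectral radii at most $1/r$. Cauchy's formula for the resolvent bounds their
$k$th powers by $cr_0^{-k}$, with one constant $c$. Hence
\[
|g_k|\le\tilde c\,r_0^{-k}(|g_1|+\cdots+|g_m|),
\]
where $\tilde c$ is independent of $s$. Taking $\Ht$ and $\Hi$ norms gives
$R_0\ge r_0$. Thus $R_1\le R_0$.

\emph{(b)} The bound $\Gamma_N\le\sum_{k<N}\|\cS_k\|$ gives
$\limsup_N\Gamma_N^{1/N}\le1/R$. Let $R<r<1$. By (a), for some $s$ an entry
$(g_k)$ has a characteristic root $\lambda$ with $|\lambda|>1/r$. Remove one
factor belonging to $\lambda$ from its minimal polynomial. Applying the
quotient, as a polynomial in the forward shift, to $(g_k)$ gives $c\lambda^k$
with $c\ne0$. Therefore $\max_{k<N}|g_k|$ is at least a positive multiple of
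$r^{-N}$ for large $N$. Since $|g_k|\le c_s\|\cS_k\|\le2c_s\Gamma_N$ for $k<N$,
we get $\liminf_N\Gamma_N^{1/N}\ge1/r$. Let $r\downarrow R$.

\emph{(c)} We use two standard facts \cite{bcr}. A function whose graph is
defined by quantified real polynomial inequalities is semialgebraic. A
nonnegative semialgebraic function on $(r_0,1)$ either vanishes near $1$ or, by
its Puiseux expansion, is asymptotic to $c(1-r)^\kappa$ with $c>0$ and $\kappa$
rational.

If $\mathsf Ce^{\mathsf Al_d}\in\Lt$, then
\begin{multline}
\label{eq:lyap}
\|\mathsf C(sI-\mathsf A)^{-1}\mathsf E\|_{\Ht}^2
=\min\{\tr\mathsf E^*X\mathsf E:\\
X\succeq0,\ \mathsf A^*X+X\mathsf A+\mathsf C^*\mathsf C\preceq0\}.
\end{multline}
Indeed, the observability Gramian is feasible, and integration shows that any
feasible $X$ dominates every finite-horizon Gramian. In particular, feasibility
is equivalent to $\mathsf Ce^{\mathsf Al_d}\in\Lt$. For $z\in\DD\setminus Z$,
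take
\[
\mathsf A=\begin{bmatrix}A_z&0\\\partial_zA_z&A_z\end{bmatrix},\qquad
\mathsf C=[\,\partial_zC_z\quad C_z\,].
\]
Then $\mathsf C(sI-\mathsf A)^{-1}=[\,\partial_zF\ \ F\,]\in\Ht$. By
\eqref{eq:lyap}, the $\Ht$ norms of $F$ and $\partial_zF$ are semialgebraic in
the real and imaginary parts of $z$. So are the $\Hi$ norms of $G$ and
$\partial_zG$, which are suprema of matrix norms over $\re s>0$ with
$\det(sI-A_z)\ne0$. For $r$ near $1$, the circle $|z|=r$ avoids $Z$. By
\eqref{eq:equiv}, $M_0$ and $M_1$ are thus comparable to semialgebraic functions
of $r$. They are nondecreasing by the maximum principle, so vanishing near $1$
means vanishing identically.\hfill$\square$

\section{Proof of Lemma~\ref{lem:deriv}}
\label{app:deriv}
We first recall a Newman-type inequality (cf.\ \cite{bez}). Let $g$ have a
scalar, strictly proper rational transform with poles
$\lambda_1,\ldots,\lambda_d$ in the open left half-plane, counted with
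multiplicity. Then
\begin{equation}
\label{eq:newman}
\|g'\|_{\Lt}\le\sqrt2\,(|\lambda_1|+\cdots+|\lambda_d|)\,\|g\|_{\Lt}.
\end{equation}
To verify it, consider differentiation on the $d$-dimensional space of signals
with this denominator. In a suitable orthonormal basis, its matrix $Q$ is upper
triangular with diagonal $(\lambda_\alpha)$. Integration by parts gives
$Q+Q^*\preceq0$. Hence $|Q_{\alpha\beta}|^2\le4|\lambda_\alpha\lambda_\beta|$
for $\alpha<\beta$, and $\|Q\|_F^2\le2(\sum_\alpha|\lambda_\alpha|)^2$.

We work with one nonzero entry of $F$ and keep the same notation for it. The
denominator of $F_k$ divides $\det(sI-A)^{k+1}$, so \eqref{eq:newman} gives
$\|f_k'\|_{\Lt}\lesssim(k+1)\|f_k\|_{\Lt}$. Thus $\sum_kz^kf_k'$ converges
locally uniformly on $\DD$. Its sum is $f(z)'$, where $f(z)=\sum_kz^kf_k$. By
compactness, it suffices to bound $\|f(z)'\|_{\Lt}$ near each $z_0$ with
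$|z_0|=1$.

In case (i), $f$ extends continuously to $\overline\DD$ as an $\Lt$-valued
function. Write $F=\psi/\chi$ with coprime polynomials in $(z,s)$. For
$|z|\le1$, the polynomial $\chi(z,\cdot)$ is not identically zero. Otherwise
$\psi(z,\cdot)\not\equiv0$, and $F(\cdot,s)$ would be unbounded on $\DD$ for
some $\re s>0$, contrary to \eqref{eq:eval}. Hence $f(z)$ has the rational
transform $\psi(z,\cdot)/\chi(z,\cdot)\in\Ht$ for all $|z|\le1$. For $z\ne z_0$
near $z_0$, the polynomial $\chi(z,\cdot)$ has constant degree and is coprime
to $\psi(z,\cdot)$. It is therefore Hurwitz when also $|z|\le1$. Set
$g_z=f(z)-f(z_0)$.

\emph{Size of the poles.} Each root of $\chi(z,\cdot)$ has a Puiseux expansion
with leading term $c(z-z_0)^{-\kappa}$, $c\ne0$. The rays from $z_0$ into $\DD$
fill an open angle $\pi$. Along them, the limiting arguments of the root fill
an interval of length $|\kappa|\pi$. The root stays in the left half-plane, so
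$\kappa\le1$. The transform of $g_z$ thus has a bounded number of poles, each
of size $O(1/|z-z_0|)$.

\emph{Size of $g_z$.} Let $\chi_0$ be the reduced denominator of
$F(z_0,\cdot)$. Realize the transform of $g_z$ in companion form with the
Hurwitz denominator $\chi(z,\cdot)\chi_0$. For $|z|=1$ in a punctured
neighborhood of $z_0$, its Gramian is the unique solution of a Lyapunov
equation whose coefficients are rational in $z$ and $\bar z=1/z$. There
$\|g_z\|_{\Lt}^2$ agrees with a rational function of $z$. This function tends to
zero at $z_0$ and is nonnegative on both adjacent arcs, so it vanishes at least
to second order. Hence $\|g_z\|_{\Lt}\le c|z-z_0|$ on the unit circle.

For $\varepsilon>0$, the function $g_z/(z-(1+\varepsilon)z_0)$ is analytic on
$\DD$ and continuous on $\overline\DD$, and its norm on the circle is at most
$c$. Apply the maximum principle and let $\varepsilon\downarrow0$. This gives
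$\|g_z\|_{\Lt}\le c|z-z_0|$ throughout $\DD$.

Inserting the two estimates into \eqref{eq:newman} bounds $\|g_z'\|_{\Lt}$ near
$z_0$. Since $f(z_0)'\in\Lt$, the lemma follows.\hfill$\square$

\end{document}
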